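# A Short Proof of Plan Generalization in Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A value function computed from a few environments is useful when it remains accurate in others. Guestrin, Koller, Gearhart and Kanodia (2003) stated such a guarantee for relational MDPs: a linear program over polynomially many sampled worlds is nearly as accurate as the program over all worlds. This paper gives a self-contained proof of about one page, using one covering argument and no theory of constraint sampling. The printed statement needs two corrections. It omits a bound on the value functions that its own proof uses, and it inverts the dependence on the two parameters that govern world size. Counterexamples show that the statement is false if either correction is left out. The corrected theorem follows from a stronger inequality that needs no boundedness assumption.

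## 1 Introduction

A planner often has to serve a whole family of environments. A controller for computer networks, for instance, may be computed from a few networks and then installed on many others. If its value function has one term per machine, with the same table for all machines of a kind, then it is defined on every network. The question is how many training networks are needed to choose the tables well.

Guestrin, Koller, Gearhart and Kanodia [5] (GKGK below) address this question in their Theorem 5.1. Their algorithm solves a linear program (LP) in which both the constraints and the objective are sampled, and their proof treats these two sources of error separately. For the constraints, it adapts the analysis of de Farias and Van Roy [2]. For the objective, it truncates the world size, applies Hoeffding's inequality and tunes the truncation level. It then returns to the proof in [2] to combine the two parts.

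The proof given here rests on the observation that this separation is unnecessary. A sampled world contributes *all* of its Bellman constraints, so every feasible function lies above the optimal value function in that world. The sampled LP therefore minimizes the sample average of the very error that the theorem bounds. It remains only to compare a sample average with its mean. Whether the constraints hold in unseen worlds plays no role.

The theorem cannot be proved exactly as printed, because in that form it is false. Theorem 3.1 has the same LPs, the same assumption on world sizes and the same conclusion, with two corrections:

1. It states the bound of $R_{max}/(1-\gamma)$ per object on the value functions, which GKGK use in their proof.
2. Its sample size is polynomial in $1/\lambda$ and $\ln\kappa$, where the printed statement has $\lambda$ and $1/\kappa$.

Section 4 shows that neither correction can be omitted. The proof, in Appendix A, also gives a guarantee for value functions of any magnitude.

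## 2 Relational MDPs and Their Value Functions

Only a few features of the model in [5] are needed. A *relational MDP* specifies a countable set of *worlds*. A world $\omega$ has $\sharp[\omega]$ objects, each belonging to a class, with links between them. It determines a finite MDP with transition probabilities $P_\omega$, reward $R_\omega$ and discount factor $\gamma<1$. The reward is a sum of one term per object, each at most $R_{max}$ in absolute value.

Let $V^*_\omega$ be the optimal value function of this MDP, and write $V^*=(V^*_\omega)_\omega$. This is the optimal value function of GKGK's meta-MDP once the world has been drawn.

A *class-based value function* has the form
$$V_\omega(s)=\sum_{o\in\omega}V_{C(o)}(s[T_o]),$$
where $V_{C(o)}$ is a table shared by the class of $o$, and $T_o$ is a set of state variables associated with $o$. The tables have $k$ entries in total, so these functions form a vector space $\mathcal F$ of dimension at most $k$.

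Define the *per-object norm* $\|V\|_\sharp$ to be the least $B\ge0$ such that $|V_\omega(s)|\le B\,\sharp[\omega]$ for all $\omega$ and $s$. It is at most the largest absolute value of a table entry.

Call $V$ *feasible for* $\omega$ if
$$V_\omega(s)\ \ge\ R_\omega(s,a)+\gamma\sum_{s'}P_\omega(s'\mid s,a)\,V_\omega(s')\qquad\text{for all } s,a. \tag{1}$$
Setting every table entry to $R_{max}/(1-\gamma)$ gives a function that is feasible for every world.

**Example 2.1 (Relay network)** *There is one class, of machines, and one action. A machine has state $x\in\{0,1\}$, meaning off or on, and earns reward $x$. If it is linked to at least one machine that is on, it is on at the next step with probability $q$. Otherwise it is off at the next step. Take $\gamma=1/2$ and $R_{max}=1$. The table is $x\mapsto b+dx$, so $k=2$. A state in which $j$ of $n$ machines are on is assigned the value $nb+jd$.* ∎

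## 3 Generalizing from Sampled Worlds

### 3.1 The two linear programs

Worlds are drawn from a distribution $P$, and world $\omega$ has an initial state distribution $P^0_\omega$. As in [5], assume that for some $\kappa\ge\lambda>0$,
$$P(\sharp=n)\le\kappa e^{-\lambda n}\qquad\text{for all }n. \tag{2}$$
These parameters enter the analysis only through the size scale
$$N=\frac{2}{\lambda}\log_2\frac{3\kappa}{\lambda}.$$

Put $J_\omega(V)=\sum_sP^0_\omega(s)V_\omega(s)$. Up to a positive constant factor in the objectives, GKGK's two programs are as follows.

- The *full LP* minimizes $\sum_\omega P(\omega)J_\omega(V)$ over those $V\in\mathcal F$ that are feasible for every world.
- The *sampled LP* draws $\omega_1,\dots,\omega_m$ independently from $P$. It minimizes $\frac1m\sum_iJ_{\omega_i}(V)$ over those $V\in\mathcal F$ that are feasible for $\omega_1,\dots,\omega_m$.

Error is measured by $\|V\|_{1,P_\Omega}=\sum_{\omega,s}P(\omega)P^0_\omega(s)|V_\omega(s)|$.

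### 3.2 The sampling guarantee

GKGK's proof takes every value function under consideration to satisfy
$$\|V\|_\sharp\le \frac{R_{max}}{1-\gamma}. \tag{3}$$
It does so when estimating $M_{\pi^*,p}$ in their Lemma A.3, and again when estimating the tail of $Y^{w}$.

**Theorem 3.1** *Let $\widehat V$ be a fixed solution of the full LP, and let $\widetilde V$ be any solution of the sampled LP. Let $0<\delta<1$ and $0<\varepsilon\le 2N/(1-\gamma)$, and suppose that*
$$m\ \ge\ \frac{100N^2}{(1-\gamma)^2\varepsilon^2}\left(k\ln\frac{18N}{(1-\gamma)\varepsilon}+\ln\frac1\delta\right).$$
*Then, with probability at least $1-\delta$,*
$$\|V^*-\widetilde V\|_{1,P_\Omega}\ \le\ \|V^*-\widehat V\|_{1,P_\Omega}+\varepsilon R_{max}$$
*whenever $\widehat V$ and $\widetilde V$ satisfy (3). For larger $\varepsilon$, the same conclusion holds for every sample.*

**Proof:** See Appendix A. ∎

Condition (3) can be enforced by restricting all table entries, in both LPs, to have absolute value at most $R_{max}/(1-\gamma)$. The restricted programs are always feasible, and the proof applies to them unchanged.

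The appendix proves more than Theorem 3.1. With no restriction on either program, and for $0<t\le1$, the excess error is at most $tN\|\widetilde V-\widehat V\|_\sharp$ with probability at least $1-\delta$, once $m\ge25t^{-2}(k\ln(9/t)+\ln(1/\delta))$. Condition (3) serves only to bound $\|\widetilde V-\widehat V\|_\sharp$.

GKGK also give an explicit sample size, in their Theorem A.2. Under (3), the appendix recovers that result with smaller constants when $\lambda\ge1$. For small $\lambda$, their formula is false (Section 4.3).

## 4 Why the Corrections Are Needed

The first two counterexamples use the relay network. Fix an integer $M\ge1$. Each example has a *rare* world of probability $1/(2M)$ and a *common* world with the remaining probability. A sample of size $m\le M$ misses the rare world with probability at least $1/2$. On that event the sampled LP will have a unique solution, so no tie-breaking rule can help.

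### 4.1 Unbounded value functions

Let $q=1-\eta$, with $0<\eta\le1/4$. The common world has three machines, each linked to the other two. Each is initially on with probability $\eta/3$, independently. The rare world has one unlinked machine, with a uniform initial state. Condition (2) holds with $\lambda=1$ and $\kappa=e^3$.

In the common world, when $j=0,1,2,3$ machines are on, the expected number on at the next step is $0,2q,3q,3q$, respectively. The constraints (1) are therefore
$$b\ge0,\qquad \tfrac32b+\eta d\ge1,\qquad \tfrac32b+(j-\tfrac32q)d\ge j\quad(j=2,3).$$
The objective is $3b+\eta d=\frac32b+(\frac32b+\eta d)\ge1$. Equality holds only at $(b,d)=(0,1/\eta)$, and this point is feasible. It is thus $\widetilde V$ whenever the rare world is missed.

In the rare world $V^*(x)=x$, so
$$\|V^*-\widetilde V\|_{1,P_\Omega}\ge\frac{1/\eta-1}{4M}.$$
On the other hand, $(b,d)=(2,0)$ is feasible everywhere and has objective at most $6$. Since $0\le V^*\le\widehat V$, it follows that $\|V^*-\widehat V\|_{1,P_\Omega}\le6$.

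As $\eta\to0$, the excess error tends to infinity while $k,\gamma,\lambda,\kappa$ and $R_{max}$ stay fixed. Without a bound such as (3), no sample size depending only on the theorem's parameters is sufficient.

### 4.2 Rare large worlds

Now let $q=1$, with uniform initial states. The common world is one unlinked machine, where $V^*=x$. The rare world is a directed ring of $n\ge2$ machines. In the ring, the number $j$ of machines that are on never changes, so $V^*=2j$.

Feasible functions dominate $V^*$. Hence, if the ring is missed, $\widetilde V$ is $(b,d)=(0,1)$. In the full LP the ring forces $b\ge0$ and $b+d\ge2$, so $\widehat V$ is the feasible point $(0,2)$. Both functions satisfy (3). The error of $\widetilde V$ is $n/(4M)$, and that of $\widehat V$ is at most $1/2$.

Condition (2) holds with $\lambda=1$ and $\kappa=e^n$. A sample size polynomial in $\lambda$ and $1/\kappa$ stays below some fixed $M$ as $n\to\infty$, while the excess error diverges. So the printed dependence fails even under (3).

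### 4.3 The explicit formula for small $\lambda$

Take $k$ classes of unlinked objects, each with a single state and reward $1$, and let $\gamma=1/2$. A world consists of $n\ge1$ objects of one class. Its size has distribution $\kappa e^{-\lambda n}$, where $\kappa=e^\lambda-1$, so the mean size is at least $1/\lambda$.

Set $k=\lceil\lambda^{-2}\rceil$, $\varepsilon=1$ and $\delta=1/10$, and let $\lambda\to0$. GKGK's Theorem A.2 prescribes a sample size $m=\Theta(\lambda^{-2}\ln^3(1/\lambda))$, and asserts an excess error of $O(1)$ with probability at least $4/5$.

Choose the class independently of the size, giving probability $1/(2m)$ to each of $k-1$ rare classes. Here $\widehat V=V^*$. One solution $\widetilde V$ assigns $2$ to the sampled classes and $0$ to the others. Both functions satisfy (3).

The expected fraction of rare classes missed is at least $1/2$. So, with probability at least $1/3$, a quarter or more of them are missed. The excess error is then at least $(k-1)/(4m\lambda)$, which tends to infinity.

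## 5 Discussion and Conclusions

Once the sampled LP is seen to minimize empirical error, the generalization theorem needs only one fact about MDPs: a solution of the Bellman inequalities dominates the optimal value function. The rest of the proof concerns convex Lipschitz functions on a space of dimension at most $k$.

The model, the algorithm and the form of the guarantee are due to GKGK [5]. Guestrin's thesis [4] also treats the framework. Its formulation has not been checked here, and the counterexamples concern only the version of [5] that contains Appendix A.

The tools used in the proof are standard. De Farias and Van Roy [1] observed that the approximate LP minimizes a weighted $L_1$ error over its feasible set. Their observation is applied here inside each sampled world. Combining a finite net with an exponential moment bound is the usual analysis of empirical risk minimization [6] and of sample average approximation [10]. Lemma A.2 is a form of Bernstein's inequality. Convexity is also a familiar way to remove dependence on the size of the feasible set; see, for example, [8].

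Among analyses of sampled LPs for MDPs, the closest in method is that of Desai, Farias and Moallemi [3], who apply uniform convergence to a program that penalizes constraint violations. The need to control the size of the solution is well known in that literature. Both [2] and [3] use a bounding set, Petrik *et al.* [9] constrain the norm of the weights, and Lakshminarayanan *et al.* [7] discuss the drawbacks of bounding sets. Section 4.1 shows that sampling whole worlds does not remove this need.

The shortcut does depend on sampling whole worlds. If only some of a world's constraints are imposed, a feasible function need not dominate $V^*$ there. The argument therefore does not replace [2] for the sampling of individual state-action pairs.

## A Proof of Theorem 3.1

**Notation:**

- $\mathbb E$ is expectation over $\omega\sim P$.
- $\ell_\omega(V)=\sum_sP^0_\omega(s)\,|V_\omega(s)-V^*_\omega(s)|$ is the error of $V$ in world $\omega$.
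- $L(V)=\mathbb E\,\ell_\omega(V)=\|V^*-V\|_{1,P_\Omega}$ is its mean error.

Each $\ell_\omega$ is convex, and the triangle inequality gives
$$|\ell_\omega(V)-\ell_\omega(W)|\le\sharp[\omega]\,\|V-W\|_\sharp. \tag{4}$$

By (2), $\mathbb E\,e^{\lambda\sharp/2}\le1+\kappa\sum_{n\ge1}e^{-\lambda n/2}\le1+2\kappa/\lambda\le3\kappa/\lambda$. Jensen's inequality, applied to the power $1/\log_2(3\kappa/\lambda)<1$, then gives
$$\mathbb E\,e^{\sharp/N}\le2,\qquad\text{and hence}\qquad \mathbb E\,\sharp\le N. \tag{5}$$

**Theorem A.1** *Fix any $\widehat V\in\mathcal F$ that is feasible for every world. Let $0<t\le1$ and $0<\delta<1$, and suppose that*
$$m\ge\frac{25}{t^2}\left(k\ln\frac9t+\ln\frac1\delta\right).$$
*With probability at least $1-\delta$, every $\widetilde V\in\mathcal F$ that is feasible for the sampled worlds, and whose sampled objective is at most that of $\widehat V$, satisfies*
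$$L(\widetilde V)\le L(\widehat V)+tN\,\|\widetilde V-\widehat V\|_\sharp. \tag{6}$$

**Proof:** One tail bound is needed.

**Lemma A.2** *Suppose that $\mathbb E\,e^{|Y|}\le2$ and $\mathbb E\,Y\ge2\theta$, where $0<\theta\le1$. Then independent copies $Y_1,\dots,Y_m$ of $Y$ satisfy $\Pr(\sum_iY_i\le0)\le e^{-m\theta^2}$.*

**Proof:** Comparing power series gives $e^{-\theta y}\le1-\theta y+\theta^2(e^{|y|}-1)$. Thus $\mathbb E\,e^{-\theta Y}\le1-\theta^2\le e^{-\theta^2}$. Apply Markov's inequality to $e^{-\theta\sum_iY_i}$. ∎

*Step 1: The LP minimizes the error on the sample.* Let $V$ be feasible for $\omega$, and put $\Delta=\max_s(V^*_\omega(s)-V_\omega(s))$. At a maximizing state, with an optimal action, subtract (1) from the Bellman equation for $V^*_\omega$. This gives $\Delta\le\gamma\Delta$, so $V_\omega\ge V^*_\omega$. Consequently $\ell_\omega(V)=J_\omega(V)-J_\omega(V^*)$. Both $\widetilde V$ and $\widehat V$ are feasible for every sampled world, so
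$$\sum_i\ell_{\omega_i}(\widetilde V)\le\sum_i\ell_{\omega_i}(\widehat V). \tag{7}$$

*Step 2: Finitely many directions suffice.* Fix a maximal set $\mathcal U$ of unit vectors in $(\mathcal F,\|\cdot\|_\sharp)$ whose pairwise distances exceed $t/4$. Every unit vector is within $t/4$ of one of them. The balls of radius $t/8$ around them are disjoint and lie in the ball of radius $1+t/8$ about $0$. Comparing volumes gives $|\mathcal U|\le(1+8/t)^k\le(9/t)^k$.

For $U\in\mathcal U$ and $r>0$, define
$$X_{U,r}(\omega)=\frac{\ell_\omega(\widehat V+rU)-\ell_\omega(\widehat V)}{r}-\frac t4\,\sharp[\omega].$$

Suppose that some $\widetilde V$ as in the theorem violates (6). Then $r=\|\widetilde V-\widehat V\|_\sharp$ is positive. Choose $U\in\mathcal U$ within $t/4$ of $(\widetilde V-\widehat V)/r$. By (4),
$$\frac{\ell_\omega(\widetilde V)-\ell_\omega(\widehat V)}{r}-\frac t2\,\sharp[\omega]\ \le\ X_{U,r}(\omega)\ \le\ \frac{\ell_\omega(\widetilde V)-\ell_\omega(\widehat V)}{r}.$$
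Take expectations in the left inequality, using (5) and the failure of (6). Sum the right inequality over the sample, using (7). The result is
$$\mathbb E\,X_{U,r}\ge\frac{tN}{2}\qquad\text{and}\qquad\sum_iX_{U,r}(\omega_i)\le0. \tag{8}$$
It remains to bound the probability that some pair $(U,r)$ satisfies (8).

*Step 3: Each direction is unlikely to satisfy (8).* Fix $U$. Let $I$ be the nonrandom set of $r$ satisfying the first condition in (8). For $r\in I$, let $A_r$ be the event that the second condition holds.

By (4), $|X_{U,r}|\le\frac54\sharp$. So, by (5), Lemma A.2 applies with $Y=4X_{U,r}/(5N)$ and $\theta=t/5$, and gives $\Pr(A_r)\le e^{-mt^2/25}$.

Since $\ell_\omega$ is convex, $X_{U,r}(\omega)$ is nondecreasing in $r$, and the events $A_r$ grow as $r$ decreases. If $I$ is nonempty, $\bigcup_{r\in I}A_r$ is therefore the union of an increasing sequence of these events. Its probability is thus also at most $e^{-mt^2/25}$.

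Summing over $U\in\mathcal U$ bounds the probability of failure by $(9/t)^ke^{-mt^2/25}\le\delta$. ∎

**Proof of Theorem 3.1:** The function $\widehat V$ is feasible for the sampled LP, so every solution $\widetilde V$ of that LP meets the conditions of Theorem A.1. Under (3), $\|\widetilde V-\widehat V\|_\sharp\le2R_{max}/(1-\gamma)$. Take $t=\varepsilon(1-\gamma)/(2N)$ in (6). If this $t$ exceeds $1$, then (6) holds for every sample, by (4) and (5). ∎

**Comparison with GKGK's explicit bound.** Their Theorem A.2 has the error term $3\varepsilon\kappa R_{max}/(e\lambda(1-\gamma))$. If $\lambda\ge1$, then $\log_2(3\kappa/\lambda)\le\log_2(3\kappa)\le1.6\kappa$, so $N\le3.2\kappa/\lambda$. Since $3.2/3<3/e$, the choice $t=\varepsilon/6$ in (6) gives their error term under (3). For $\varepsilon>6$ this holds for every sample. For $\varepsilon\le6$, it suffices that
$$m\ge\frac{900}{\varepsilon^2}\left(k\ln\frac{54}{\varepsilon}+\ln\frac1\delta\right).$$
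This is smaller than the first of the two summands in their sample size, and it does not depend on $\gamma$.
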